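# DUAL SYSTEMS IN WHICH THE FENCHEL TRANSFORM IS CONTINUOUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Back proved that, in any separated dual system $(E,E')$, a Mosco-type convergence of proper lower-semicontinuous convex functions forces their conjugates to converge in Joly's topology. We find the finest compatible locally convex topology which can replace the weak topology in his hypothesis, and we sharpen his conclusion to an equivalence. We then characterize, by a self-dual condition, the systems in which the lower bound need only be tested on weakly compact disks. For nets, $E$ must be a reflexive Banach space in its Mackey topology. For sequences, if both Mackey topologies are quasi-complete and one has a $\mathfrak G$-base, the condition holds exactly when $E$ or $E'$ is a Fréchet space in its Mackey topology. It fails for test functions and for distributions.

Mathematics Subject Classification: Primary 46A20, 49J45; Secondary 46A55, 52A41

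---

Throughout, $(E,E')$ is a separated dual system of real vector spaces, with weak topologies $\sigma,\sigma'$ and Mackey topologies $\tau,\tau'$. Write $\Gamma_0(E)$ for the convex, weakly lower-semicontinuous functions $f\colon E\to(-\infty,+\infty]$ which are finite somewhere. The Fenchel transform $f^*(x')=\sup_x[\langle x,x'\rangle-f(x)]$ maps $\Gamma_0(E)$ onto $\Gamma_0(E')$, and the transform of the reversed system is its inverse.

A convergence of Mosco's type consists of an upper bound, tested on Mackey open sets, and a lower bound, tested along weakly convergent nets. We ask which nets must be tested in order that the conjugates converge.

The transform is continuous in finite dimensions (Wijsman [13]) and in reflexive Banach spaces (Mosco [10]; see Beer [2] for a topological version). Joly [8] showed that for sequences in a Fréchet space it is enough to test on weakly compact disks. Back [1] obtained a theorem for all nets and all dual systems by testing along every weakly convergent net, and he gave an example in which Joly's tests are insufficient. Zabell [14] studied sequential Mosco convergence for the weak and Mackey topologies of a dual system. Beer and Borwein [4] proved that a Banach space is reflexive iff its Mosco topology is Hausdorff, and iff polarity preserves Mosco convergence, the dual being normed. For other convergences in normed spaces, see Beer [3] on the epi-distance topology, and Correa, Pérez-Aros and Santander [6] on $\Gamma$-convergence in weakly compactly generated spaces.

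Part 1 contains the definitions and two lemmas. In part 2 the hypothesis of Back's theorem is weakened and its conclusion strengthened, still for all nets and all dual systems, and the converse is proved (Theorem 1).

In part 3 we determine when Joly's tests suffice (Theorem 2). The answer is symmetric in $E$ and $E'$, so continuity of the transform entails continuity of its inverse. Part 4 shows that metrizability is essential in Joly's result. If both Mackey topologies are quasi-complete and one has a $\mathfrak G$-base, his tests suffice for sequences only when one of the two topologies is metrizable (Theorem 3). We claim no novelty for the sufficiency of the Fréchet hypothesis.

Standard facts about locally convex spaces are taken from Köthe [9].

## 1. Convergence in $\Gamma_0(E)$ and $\Gamma_0(E')$

We keep the notation of [1] and [8]. A disk is a nonempty symmetric convex set, $A^\circ$ is the absolute polar of $A$, and $\psi_A$ equals $0$ on $A$ and $+\infty$ off $A$. "Neighborhood" means neighborhood of the origin. A compatible topology is a locally convex topology on $E$ with dual $E'$.

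A net $(f_\ell)$ converges to $f$ in $\mathscr T_\tau$ if

$$\limsup_\ell\ \inf_U f_\ell\le\inf_U f\qquad\text{for all }U\in\tau. \tag{1.1}$$

The lower bound is the inequality

$$f(x)\le\liminf_i f_{\ell_i}(x_i), \tag{1.2}$$

in which $(f_{\ell_i})$ is an arbitrary subnet. If $\mu$ is a compatible topology, $M_\mu$ convergence means that (1.2) holds whenever $x_i\to x$ in $\mu$. Convergence in $\mathscr A^*_{\tau'}$ means that it holds whenever $x_i\to x$ weakly within a weakly compact disk. Adjoining (1.1) to these gives $M_{\tau\mu}$ convergence and convergence in $\mathscr A_{\tau\tau'}$, respectively. None of these is affected by adding one continuous affine function to $f$ and to all the $f_\ell$. By compactness, if $h_\ell\to h\ge0$ in $\mathscr A^*_{\tau'}$, then for each weakly compact disk $S$ and each $\varepsilon>0$,

$$\text{eventually }\ h_\ell>-\varepsilon\ \text{ on }S. \tag{1.3}$$

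Reversing the system gives $\mathscr T_{\tau'}$, $\mathscr A^*_\tau$ and $\mathscr A_{\tau'\tau}$ on $\Gamma_0(E')$. Finally, $f_\ell^*\to f^*$ in $\mathscr T_{\tau'\tau}$ means that $f_\ell^*\to f^*$ in $\mathscr T_{\tau'}$ and $f_\ell\to f$ in $\mathscr T_\tau$.

Back's theorem states that $M_{\tau\sigma}$ convergence implies convergence of the conjugates in $\mathscr T_{\tau'\tau}$. (He also admits the constant functions $\pm\infty$, other than $+\infty$ as the limit, but reduces at once to $\Gamma_0(E)$.)

**LEMMA 1.** [8]. *If $f_\ell\to f$ in $\mathscr T_\tau$, then $f_\ell^*\to f^*$ in $\mathscr A^*_\tau$.*

PROOF. Let $x_i'\to x'$ weakly within a weakly compact disk $K'$. If $f(y)<\infty$ and $\delta>0$, there is eventually $y_i\in y+\delta K'^\circ$ with $f_{\ell_i}(y_i)<f(y)+\delta$. Then $f^*_{\ell_i}(x_i')\ge\langle y,x_i'\rangle-f(y)-2\delta$. Take the lower limit, and then the supremum over $y$ and $\delta$. $\square$

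The next lemma isolates the rescaling idea in Step 2 of Back's proof.

**LEMMA 2.** *Let $h\in\Gamma_0(E)$, $\varepsilon>0$, $\beta\ge0$, $h(y)\le\beta$ and $R=\beta+\varepsilon$. Let $B$ be a disk which is either a $\tau$-neighborhood or weakly compact. If $h>-\varepsilon$ on $RB+[0,1]y$, then $h^*(u')\le\varepsilon$ for some $u'\in B^\circ$.*

PROOF. If $B$ is weakly compact, the weakly open set $\{h>-\varepsilon\}$ contains $R(B+V)+[0,1]y$ for some disked weak neighborhood $V$. Since $(B+V)^\circ\subset B^\circ$, it is enough to treat a neighborhood $B$. Let $p$ be its gauge.

We claim that $h+p\ge-\varepsilon$. Otherwise there are $s>0$ and $x\in sB$ with $h(x)+s<-\varepsilon$. The hypothesis rules out $s\le R$. So $\theta=R/s<1$, and $z=\theta x+(1-\theta)y$ lies in $RB+[0,1]y$. Convexity gives $h(z)\le-R+\beta=-\varepsilon$, a contradiction.

Since $p$ is finite and continuous, Fenchel's duality theorem [11] gives
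$$\inf(h+p)=\max_{u'}\,[-h^*(u')-p^*(-u')].$$
As $p^*=\psi_{B^\circ}$, the lemma follows. $\square$

## 2. A Continuity Theorem and Its Converse

Call a compatible topology *admissible* if it agrees with $\sigma$ on each weakly compact disk. The coarsest admissible topology is $\sigma$. The finest is the topology $\gamma$ of uniform convergence on the $\tau'$-compact disks of $E'$.

To see this, recall that on an equicontinuous set pointwise convergence is uniform on compact sets. The topology $\gamma$ is compatible by the Mackey-Arens theorem. It is admissible because weakly compact disks of $E$ are $\tau'$-equicontinuous. Conversely, let $\mu$ be admissible and $V$ a $\mu$-neighborhood. Weakly compact disks of $E$ are $\mu$-compact, so $\sigma'$ and $\tau'$ agree on $V^\circ$. Thus $V^\circ$ is $\tau'$-compact, and $\mu\subset\gamma$.

**THEOREM 1.** *Let $\mu$ be admissible, let $(f_\ell)$ be a net in $\Gamma_0(E)$, and let $f\in\Gamma_0(E)$. The following are equivalent.*

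*(a) The net is $M_{\tau\mu}$-convergent to $f$.*

*(b) $f_\ell^*\to f^*$ in $\mathscr A^*_\tau$, and for each $U'\in\tau'$ and each real $c>\inf_{U'}f^*$ there is a $\mu$-equicontinuous set $Q\subset U'$ such that eventually $\inf_Q f_\ell^*<c$.*

*In particular, $M_{\tau\mu}$ convergence implies convergence of the conjugates in $\mathscr T_{\tau'\tau}$. This last implication is false for every compatible topology $\mu$ which is not admissible.*

For $\mu=\sigma$ the hypothesis is Back's, and (b) replaces the open set $U'$ in his conclusion by a bounded finite dimensional subset independent of $\ell$. For $\mu=\gamma$ his conclusion is obtained from a weaker hypothesis.

PROOF. *Step 1.* Assume (a). Lemma 1 gives the first assertion of (b). Given $U'$ and $c$, choose $x_0'$, $\varepsilon>0$ and a weakly compact disk $K$ with $f^*(x_0')+\varepsilon<c$ and $x_0'+K^\circ\subset U'$. Put

$$h_\ell=f_\ell-\langle\cdot,x_0'\rangle+f^*(x_0'),\qquad h=f-\langle\cdot,x_0'\rangle+f^*(x_0'). \tag{2.1}$$

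Then $h\ge0$ and $h_\ell^*(u')=f_\ell^*(x_0'+u')-f^*(x_0')$. Choose $y$ and $\beta$ with $h(y)<\beta<\infty$, and set $R=\beta+\varepsilon$. The set $S=RK+[0,1]y$ is $\mu$-compact.

There is a disked $\mu$-neighborhood $W$ such that eventually $h_\ell>-\varepsilon$ on $S+W$. If not, the pairs $(W,\ell)$ for which this inequality fails form a directed set. They index a subnet with $h_{\ell_i}(s_i+w_i)\le-\varepsilon$, where $s_i\in S$ and $w_i\to0$ in $\mu$. Along a further subnet $s_i\to s$ in $\mu$, and (1.2) gives $h(s)\le-\varepsilon$, which is impossible.

By (1.1) there is eventually $y_\ell\in y+\frac12W$ with $h_\ell(y_\ell)<\beta$. Let $B=K+(2R)^{-1}W$, so that $RB+[0,1]y_\ell\subset S+W$. Lemma 2 eventually provides $u_\ell'\in B^\circ$ with $f_\ell^*(x_0'+u_\ell')<c$. The set $Q=x_0'+B^\circ$ is $\mu$-equicontinuous and lies in $U'$.

*Step 2.* Assume (b), and let $x_i\to x$ in $\mu$. Take $\varepsilon>0$ and $x_0'$ with $f^*(x_0')<\infty$. Apply (b) to $U'=\{x':|\langle x,x'-x_0'\rangle|<\varepsilon\}$ and $c=f^*(x_0')+\varepsilon$. Eventually there is $x_i'\in Q$ with $f^*_{\ell_i}(x_i')<c$, and then
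$$f_{\ell_i}(x_i)\ge\langle x_i-x,x_i'\rangle+\langle x,x_0'\rangle-f^*(x_0')-2\varepsilon .$$
The first term on the right tends to $0$ by equicontinuity. Since $x_0'$ and $\varepsilon$ are arbitrary, (1.2) holds.

To prove (1.1), fix $y$ with $f(y)<\infty$, a number $\varepsilon>0$, and a weakly compact disk $K'\subset E'$. The functions $g_\ell=f_\ell^*-\langle y,\cdot\rangle+f(y)$ converge in $\mathscr A^*_\tau$ to a nonnegative function. By (b) with $U'=E'$, there are a weakly compact disk $K_1'$ and a number $\beta\ge0$ such that eventually $g_\ell\le\beta$ at some point of $K_1'$. By (1.3), eventually $g_\ell>-\varepsilon$ on $(\beta+\varepsilon)K'+K_1'$. Lemma 2, in the reversed system, gives $v_\ell\in K'^\circ$ with
$$f_\ell(y+v_\ell)-f(y)=g_\ell^*(v_\ell)\le\varepsilon.$$
This proves (1.1). (Compare [8, Proposition 8] and, for Banach spaces, [6, Theorem 5.5].)

*Step 3.* Let $\mu$ be compatible but not admissible. There are then a weakly compact disk $K$, a weakly null net $(x_\ell)$ in $K$, and a $\mu$-continuous seminorm $p$ with $p(x_\ell)\ge1$. Set $f_\ell(tx_\ell)=-t$ for $0\le t\le1$, and $f_\ell=+\infty$ elsewhere. Let $f=\psi_{\{0\}}$.

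Condition (1.1) holds because $f_\ell(0)=0$. If $t_i\in[0,1]$ and $t_ix_{\ell_i}\to x$ in $\mu$, then $x=0$ and $t_i\le p(t_ix_{\ell_i})\to0$. So the net is $M_{\tau\mu}$-convergent to $f$. But $f_\ell^*\ge1+\langle x_\ell,\cdot\rangle\ge\frac12$ on $\frac12K^\circ$, whereas $f^*=0$. $\square$

**EXAMPLE 1.** Let $E=E'=\ell^2$, with unit vectors $e_n$, and put $f_n=\langle\cdot,e_n/n\rangle$ and $f=0$. Then $f_n^*=\psi_{\{e_n/n\}}$. The points $e_n/n$ lie in a norm compact disk, but not eventually in any finite dimensional set. Thus (b) holds for $\gamma$ and fails for $\sigma$. So $M_{\tau\gamma}$ convergence is strictly weaker than Back's hypothesis, and (b) for $\sigma$ is strictly stronger than his conclusion.

## 3. Testing on Weakly Compact Disks

Say that a net of subsets of $E$, or of $E'$, *approaches* $0$ if each Mackey neighborhood eventually meets its terms. An *obstruction* is a pair of nets of sets $C_\ell\subset E$ and $D_\ell\subset E'$, both approaching $0$, such that
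$$\langle x,x'\rangle\ge1\qquad(x\in C_\ell,\ x'\in D_\ell).$$
It is *sequential* if the index set is $\mathbb N$.

From here on, continuity of the transform refers to $\mathscr A_{\tau\tau'}$ on $\Gamma_0(E)$ and $\mathscr A_{\tau'\tau}$ on $\Gamma_0(E')$. By Lemma 1 it makes no difference if the latter is replaced by $\mathscr T_{\tau'\tau}$. Continuity therefore says precisely that Back's theorem remains true when (1.2) is tested only on weakly compact disks.

**THEOREM 2.** *For any separated dual system the following are equivalent.*

*(a) The Fenchel transform is sequentially continuous.*

*(b) The transform and its inverse are sequentially continuous.*

*(c) No sequence has two distinct $\mathscr A_{\tau\tau'}$ limits in $\Gamma_0(E)$.*

*(d) There is no sequential obstruction.*

*The four corresponding statements for nets are also equivalent, and they hold iff $(E,\tau)$ is a reflexive Banach space.*

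For Banach spaces, the link between reflexivity and uniqueness of limits of nets is due to Beer and Borwein [4].

PROOF. Steps 1 to 3 apply to sequences and to nets alike. Since (d) is symmetric, (b) follows from (d) once (a) does.

*Step 1: (d) implies (a).* Let $f_\ell\to f$ in $\mathscr A_{\tau\tau'}$, and suppose the conjugates fail to converge to $f^*$ in $\mathscr T_{\tau'}$. After passing to a cofinal set of indices, we have a point $x_0'$ with $f^*(x_0')<\infty$, a number $\varepsilon>0$ and a weakly compact disk $K$ such that, in the notation of (2.1),

$$h_\ell^*>\varepsilon\ \text{ on }K^\circ\ \text{ for all }\ell. \tag{3.1}$$

Choose $y,\beta$ with $h(y)<\beta<\infty$. The closed convex sets $C_\ell=\{x:h_\ell(y+x)\le\beta\}$ approach $0$. Let $D_\ell$ be the set of $x'$ which are at least $1$ on $C_\ell$.

If a weakly compact disk misses $C_\ell$, strict separation shows that its polar meets $D_\ell$. By (d), the sets $D_\ell$ do not approach $0$. So some weakly compact disk $K_1$ meets $C_\ell$ for cofinally many $\ell$. By (1.3), eventually $h_\ell>-\varepsilon$ on $(\beta+\varepsilon)K+K_1+[-1,1]y$. Lemma 2, applied with a point of $y+(K_1\cap C_\ell)$, contradicts (3.1).

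*Step 2: (d) implies (c).* Suppose $(f_\ell)$ converges to both $f$ and $g$, with $f(y)<g(y)$. Choose $x_0'$ so that
$$5\delta:=\langle y,x_0'\rangle-g^*(x_0')-f(y)>0 .$$
By (1.1) and Step 1, the following sets approach $0$:
$$C_\ell=\{v:f_\ell(y+v)\le f(y)+\delta,\ |\langle v,x_0'\rangle|\le\delta\},$$
$$D_\ell=\{v':f_\ell^*(x_0'-v')\le g^*(x_0')+\delta,\ |\langle y,v'\rangle|\le\delta\}.$$
For $v\in C_\ell$ and $v'\in D_\ell$, Young's inequality gives
$$f(y)+g^*(x_0')+2\delta\ge\langle y+v,x_0'-v'\rangle\ge\langle y,x_0'\rangle-2\delta-\langle v,v'\rangle .$$
Thus $\langle v,v'\rangle\ge\delta$, and $(\delta^{-1}C_\ell,D_\ell)$ is an obstruction.

*Step 3: an obstruction violates both (a) and (c).* The construction develops Back's examples. We may suppose that there are positive numbers $r_\ell\to\infty$; for a general net, take the product of the index set with $\mathbb N$. Fix $e,e'$ with $\langle e,e'\rangle=1$, and replace $C_\ell$ and $D_\ell$ by
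$$\{2(x-\langle x,e'\rangle e):x\in C_\ell,\ |\langle x,e'\rangle|\le\tfrac12\},\qquad\{x'-\langle e,x'\rangle e':x'\in D_\ell,\ |\langle e,x'\rangle|\le1\}.$$
The new sets approach $0$, and their pairings are $2(\langle x,x'\rangle-\langle x,e'\rangle\langle e,x'\rangle)\ge1$. So we may assume that $e'$ vanishes on $C_\ell$ and $e$ on $D_\ell$. Define
$$S_\ell=\{x:\langle x,d+e'/r_\ell\rangle\ge1\text{ for all }d\in D_\ell\},\qquad f_\ell=\psi_{S_\ell}-r_\ell\langle\cdot,e'\rangle .$$

The closed convex set $S_\ell$ contains $C_\ell$ and $r_\ell e$. Hence $f_\ell\in\Gamma_0(E)$ and $f_\ell=0$ on $C_\ell$. If $K$ is a weakly compact disk, then $\frac13K^\circ$ eventually contains both $e'/r_\ell$ and a point of $D_\ell$, and then $S_\ell$ misses $K$. Therefore $(f_\ell)$ converges in $\mathscr A_{\tau\tau'}$ both to $\psi_{\{0\}}$ and to $\psi_{\{0\}}+1$. Moreover $f_\ell^*(x')\ge r_\ell^2-r_\ell$ whenever $|\langle e,x'\rangle|<1$, so the conjugates do not converge to $0$ in $\mathscr T_{\tau'}$.

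*Step 4: nets.* If the pairing is less than $1$ on some product $U\times U'$ of disked Mackey neighborhoods, there is no obstruction. Otherwise there is one, made of singletons and indexed by the pairs $(U,U')$. Such a product exists iff some $\tau$-neighborhood lies in a weakly compact disk. This holds iff $(E,\tau)$ is normable with a weakly compact unit ball. $\square$

There is no sequential obstruction when $(E,\tau)$ is a Fréchet space. Indeed, if $(C_n)$ approaches $0$, we can select $x_n\in C_n$ for large $n$ with $x_n\to0$. These points lie in a compact disk $K$, and $D_n$ must then miss $\frac12K^\circ$. This is the argument of Joly's proposition. By symmetry the same holds when $(E',\tau')$ is a Fréchet space.

## 4. A Dichotomy and Examples

A *$\mathfrak G$-base* is a base of neighborhoods $(U_\alpha)$, indexed by $\alpha\in\mathbb N^{\mathbb N}$, with $U_\beta\subset U_\alpha$ whenever $\alpha\le\beta$ coordinatewise; see [5]. Metrizable spaces have one. So do their countable inductive limits: if $(V_{k,j})_j$ is a decreasing base in the $k$th step, let $U_\alpha$ be the disked hull of $\bigcup_kV_{k,\alpha(k)}$.

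**THEOREM 3.** *Suppose that $(E,\tau)$ and $(E',\tau')$ are quasi-complete and that one of them has a $\mathfrak G$-base. Then the Fenchel transform is sequentially continuous iff one of them is a Fréchet space.*

The proof rests on a general construction of obstructions. Call a disk $N\subset E$ *thick* if the subspace
$$b(N)=\{x'\in E':x'\text{ is bounded on }N\}$$
has infinite codimension. If $N$ is not thick, then $N\cap P^\circ$ is bounded for some finite $P\subset E'$, namely any finite set spanning a complement of $b(N)$. Call $E$ *wide* if at least one of the following holds.

(W1) Some bounded disk in $E$ is not relatively weakly compact.

(W2) There is a sequence of thick disks such that each $\tau$-neighborhood contains one of them.

For a disk $N$, let $\tilde N$ be the set of linear forms $\xi$ on $E'$ which agree, on each finite subset of $E'$, with some element of $N$. We use a form of Helly's lemma:

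$$|\xi(x')|\le\tfrac12\sup_{a\in N}|\langle a,x'\rangle|\ \text{ for all }x'\quad\Longrightarrow\quad\xi\in\tilde N. \tag{4.1}$$

Indeed, for finite $P\subset E'$ the bipolar theorem puts $2\xi|_P$ in the closure of the image of $N$ in $\mathbb R^P$. A finite dimensional disk contains one half of its closure. All these notions apply symmetrically in $E'$.

**LEMMA 3.** *(i) Let $N$ be thick, and let $H\subset E$ be a subspace of finite codimension, closed or not. Then $\mathbb R\xi\subset\widetilde{N\cap H}$ for some $\xi\ne0$.*

*(ii) Let $(E,\tau)$ be quasi-complete, and let $N$ be as in (W1). Then there are $\xi\in\tilde N$ and a sequence $(u_m')$ with $\xi(u_m')\ge1$ for all $m$, whose range lies in a weakly compact disk of $E'$ and has $0$ in its $\tau'$-closure.*

PROOF. (i) Let $H$ be the common kernel of linear forms $\phi_1,\dots,\phi_r$. Let $Z$ be the span of $N$, and $p$ the gauge of $N$ on $Z$. If $x'\in b(N\cap H)$, then $|x'|\le cp$ on $Z\cap H$ for some $c$. By the Hahn-Banach theorem, $x'|_Z$ is the sum of a form bounded on $N$ and a linear combination of the $\phi_i|_Z$. Hence $b(N)$ has codimension at most $r$ in $b(N\cap H)$, and so $b(N\cap H)\ne E'$. Take $\xi\ne0$ vanishing on $b(N\cap H)$ and apply (4.1) to its multiples.

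(ii) We use Grothendieck's double limit criterion ([7]; [9, §24.6]). Under our hypotheses it gives $a_i\in N$, and $w_j'$ in a weakly compact disk of $E'$, for which
$$p=\lim_j\lim_i\langle a_i,w_j'\rangle\quad\text{and}\quad q=\lim_i\lim_j\langle a_i,w_j'\rangle$$
exist and differ. Let $2\xi$ be a cluster point of $(a_i)$ for pointwise convergence on $E'$, and let $w'$ be a weak cluster point of $(w_j')$. Then $\xi\in\tilde N$ by (4.1), and $2\xi(w_j'-w')\to p-q\neq 0$.

For suitable $c\in\mathbb R$ and $j_0$, therefore, $\xi\ge1$ on $\{c(w_j'-w'):j\ge j_0\}$. The convex hull of this set has $0$ in its weak closure, hence in its $\tau'$-closure. Let $(u_m')$ enumerate the convex combinations with rational coefficients. $\square$

**PROPOSITION.** *If $(E,\tau)$ and $(E',\tau')$ are both quasi-complete and both wide, there is a sequential obstruction.*

PROOF. *Step 1.* By a *ladder* in $E$ we mean disks $N_k\subset E$, linear forms $\xi_k$ on $E'$, points $u_{l,m}'\in E'$ and numbers $t_n>0$, with all indices in $\mathbb N$, such that:

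(L1) each $\tau$-neighborhood contains some $N_k$;

(L2) for each $l$, the set $\{u_{l,m}':m\ge1\}$ lies in a weakly compact disk and has $0$ in its $\tau'$-closure;

(L3) $t_n\xi_k\in\tilde N_k$ and $t_n\xi_k(u_{l,m}')\ge0$ always, and $t_n\xi_k(u_{l,m}')\ge1$ when $k\le l$ and $m\le n$.

Under (W1), Lemma 3(ii) gives the ladder
$$N_k=N/k,\qquad\xi_k=\xi/k,\qquad u_{l,m}'=l\,u_m',\qquad t_n=1.$$

Under (W2), let $(T_k)$ be the thick disks. We construct $N_k$, $\xi_k$ and $w_k'\in E'$ recursively, with $\xi_k(w_j')=\delta_{kj}$. At stage $k$ take any finite codimensional subspace $H_k$ on which $w_1',\dots,w_{k-1}'$ vanish, and set $N_k=T_k\cap H_k$. Lemma 3(i) gives $\xi_k\ne0$ with $\mathbb R\xi_k\subset\tilde N_k$. Necessarily $\xi_k(w_j')=0$ for $j<k$. Choose $w'$ with $\xi_k(w')=1$ and put $w_k'=w'-\sum_{j<k}\xi_j(w')w_j'$. The ladder is completed by
$$u_{l,m}'=(w_1'+\dots+w_l')/m,\qquad t_n=n.$$
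Note that at each stage we are free to impose finitely many further linear equations on $N_k$.

*Step 2.* Denote the data of a ladder in $E'$ by $N_l'$, $\eta_l$, $u_{k,j}$, $s_n$. Thus $s_n\eta_l(u_{k,j})$ is nonnegative, and is at least $1$ when $l\le k$ and $j\le n$. We claim that the two ladders can be chosen so that, for each $n$, there are $a_k\in N_k$ and $a_l'\in N_l'$ (depending on $n$) with

$$\langle a_k,u_{l,m}'\rangle=t_n\xi_k(u_{l,m}'),\qquad\langle u_{k,j},a_l'\rangle=s_n\eta_l(u_{k,j}),\qquad|\langle a_k,a_l'\rangle|\le\tfrac14 \tag{4.2}$$

for all $j,k,l,m\le n$. By (L3) the equalities can always be met, even if $a_k$ must agree with $t_n\xi_k$, or $a_l'$ with $s_n\eta_l$, at finitely many further points. For the inequality there are three cases.

Suppose both spaces satisfy (W1), with disks $N$ and $N'$. The closure of $N$ is a complete bounded disk, so the pairing is bounded on $N\times N'$ by the Banach-Steinhaus theorem. Before building the ladders, rescale $N$ so that the bound is at most $\frac14$.

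Suppose one space, say $E$, satisfies (W1) and the other (W2). Build the ladder in $E$ first, and then require $N_l'\subset\ker\xi$ for all $l$. Given $n$, choose the $a_l'$ first. Then choose each $a_k$ to agree with $\xi_k$ at these points as well. This gives $\langle a_k,a_l'\rangle=0$.

Suppose both spaces satisfy (W2). Run the two recursions alternately, in the order $\xi_1,\eta_1,\xi_2,\eta_2,\dots$, and require
$$N_l'\subset\ker\xi_k\quad(k\le l),\qquad N_k\subset\ker\eta_l\quad(l<k).$$
Given $n$, choose the points in the opposite order $a_n',a_n,a_{n-1}',\dots,a_1',a_1$. Make each agree with its form also at the points of the other space already chosen. For $k\le l$ we get $\langle a_k,a_l'\rangle=t_n\xi_k(a_l')=0$. For $l<k$ we get $\langle a_k,a_l'\rangle=s_n\eta_l(a_k)=0$.

*Step 3.* Define
$$J_k=\{j:|\langle u_{k,j},u_{l,m}'\rangle|\le\tfrac14\text{ for all }l\le k\text{ and all }m\},$$
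$$J_l'=\{m:|\langle u_{k,j},u_{l,m}'\rangle|\le\tfrac14\text{ for all }k\le l\text{ and all }j\}.$$
By (L2), each of these conditions asks only that a point lie in a certain Mackey neighborhood. So $0$ remains in the Mackey closures of $\{u_{k,j}:j\in J_k\}$ and $\{u_{l,m}':m\in J_l'\}$. Using the points which Step 2 provides for $n$, put
$$C_n=\{2(a_k+u_{k,j}):k,j\le n,\ j\in J_k\},\qquad D_n=\{a_l'+u_{l,m}':l,m\le n,\ m\in J_l'\}.$$

Given a disked $\tau$-neighborhood $U$, choose $k$ with $N_k\subset\frac14U$, and then $j\in J_k$ with $u_{k,j}\in\frac14U$. For $n\ge\max(k,j)$ the set $C_n$ meets $U$. Thus $(C_n)$ approaches $0$, and likewise $(D_n)$.

Finally, expand $\langle a_k+u_{k,j},a_l'+u_{l,m}'\rangle$. The terms $\langle a_k,u_{l,m}'\rangle$ and $\langle u_{k,j},a_l'\rangle$ are nonnegative. The first is at least $1$ if $k\le l$, and the second if $l\le k$. The other two terms are each at least $-\frac14$. So the pairing is at least $1$ on $C_n\times D_n$. $\square$

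PROOF OF THEOREM 3. Sufficiency was noted at the end of part 3. For necessity, suppose neither space is a Fréchet space. By quasi-completeness neither is metrizable. In view of Theorem 2 and the Proposition, it is enough to show that both are wide.

By symmetry we may let $(U_\alpha)$ be a $\mathfrak G$-base of closed disks for $\tau$. Using a standard device (cf. Cascales, Kąkol and Saxon [5]), set
$$W_{\alpha,k}=\bigcap\{U_\beta:\beta(i)=\alpha(i)\text{ for }i\le k\}.$$
There are only countably many of these closed disks. They increase with $k$ and lie in $U_\alpha$. For every $\alpha$,

$$\text{each bounded set }B\subset E\text{ lies in }kW_{\alpha,k}\text{ for all large }k. \tag{4.3}$$

Otherwise, for each $k$ we have $B\not\subset kU_{\beta_k}$, where $\beta_k$ agrees with $\alpha$ in the first $k$ places. The coordinatewise supremum $\beta$ of the $\beta_k$ is finite, and $U_\beta$ fails to absorb $B$.

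Suppose $E$ is not wide. Since (W2) fails, there is an $\alpha$ for which no $W_{\alpha,k}$ is thick. Choose finite sets $P_k\subset E'$ so that the closed disks $W_{\alpha,k}\cap P_k^\circ$ are bounded. Since (W1) fails, they are weakly compact. By (4.3), every weakly compact disk lies in a multiple of one of them. So $\tau'$ is metrizable, a contradiction.

Suppose $E'$ is not wide, and fix $\alpha$. The disks $T_k'=(kW_{\alpha,k})^\circ$ decrease, and by (4.3) each $\tau'$-neighborhood contains one of them. Hence some $T_k'$ is not thick, and $T_k'\cap P^\circ$ is bounded for some finite $P\subset E$. For large $j$ this set contains $T_j'$. Since (W1) fails in $E'$, the disk $T_j'$ is weakly compact, and its polar $jW_{\alpha,j}$ is a $\tau$-neighborhood. As $\alpha$ was arbitrary, those $W_{\alpha,j}$ which are neighborhoods form a countable base for $\tau$. This is again a contradiction. $\square$

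**COROLLARY.** *(i) Let $E$ be a quasi-complete (LF)-space with dual $E'$. The transform is sequentially continuous iff $E$ is a Fréchet space or the strong dual of a reflexive Fréchet space.*

*(ii) Let $F$ and $G$ be Fréchet spaces. For the system $(F\times G',F'\times G)$, the transform is sequentially continuous iff $F$ or $G$ is a reflexive Banach space.*

PROOF. The Mackey dual of a barrelled space is quasi-complete, because its bounded sets lie in weakly compact disks, and these are Mackey complete.

(i) The space $E$ is barrelled, so its topology is $\tau$ and Theorem 3 applies. If $(E',\tau')$ is a Fréchet space, it is reflexive, since its bounded sets are relatively weakly compact. Its strong dual is then $E$. Conversely, if $E$ is the strong dual of a reflexive Fréchet space, that space is $(E',\tau')$.

(ii) The Mackey topology of a product is the product of the Mackey topologies [12, IV.4.3], so both spaces are quasi-complete. If $F$ or $G$ is a reflexive Banach space, one of the two products is a Fréchet space.

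Otherwise $F$ and $G$ are both wide. Indeed, if $F$ fails (W1), it is reflexive and hence not normable. No set $U\cap P^\circ$, with $U$ a neighborhood and $P$ finite, is then bounded. So every disked neighborhood is thick, and (W2) holds. The same applies to $G$. A product with a wide factor is wide, as the disks $N\times\{0\}$ show. Now apply the Proposition. $\square$

Thus the transform is sequentially continuous on the tempered distributions. It is not so on $\mathscr D(\mathbb R^d)$, a complete (LF)-space which is not metrizable and has no fundamental sequence of bounded sets. By Theorem 2 it is not so on $\mathscr D'(\mathbb R^d)$ either. For a Banach space $X$ it is always sequentially continuous in the system $(X,X')$, but in $(X\times X',X'\times X)$ only when $X$ is reflexive.

**EXAMPLE 2.** In the simplest case the obstruction can be written down. Let $\omega$ be the space of all real sequences and $\varphi$ that of the finitely supported ones. Take $E=\omega\times\varphi$ and $E'=\varphi\times\omega$; both are complete and reflexive. Let $C_n$ and $D_n$ be the copies, in $E$ and in $E'$, of
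$$\{(se_n,s^{-1}e_n):s>0\}.$$
Their pairings have the form $st+(st)^{-1}\ge2$. Each neighborhood in $\omega$ contains the line $\mathbb Re_n$ for large $n$, so both sequences of sets approach $0$.

**EXAMPLE 3.** The dichotomy does not extend to all dual systems. Let $I$ be uncountable, and let $E$ and $E'$ consist of the real functions on $I$ with countable and with finite support, respectively. Bounded subsets of $E'$ are finite dimensional. Hence $\tau$ is the topology of pointwise convergence, and neither $\tau$ nor $\tau'$ is metrizable.

Let $(C_n)$ approach $0$ in $E$. For each finite $P\subset I$ and all $j,n\in\mathbb N$, select a point of $C_n$ bounded by $1/j$ in absolute value on $P$, if there is one. Some countably infinite $J\subset I$ contains the supports of all the points selected for its own finite subsets. The sets $C_n\cap\mathbb R^J$ then approach $0$ in the Fréchet space $\mathbb R^J\subset E$. As at the end of part 3, $(C_n)$ cannot belong to an obstruction. By Theorem 2 the transform is sequentially continuous.

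The space $E$ of Example 3 is not quasi-complete. We do not know whether the $\mathfrak G$-base can be omitted from Theorem 3 when quasi-completeness is retained.
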